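# The maximum of the potential of a Coulomb gas, up to order one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential generated by a Coulomb gas approximates that of its equilibrium measure. For quadratic confinement, we determine the maximum of the rescaled difference in the bulk up to a tight error, in every dimension $d\ge2$ and at every fixed microscopic inverse temperature $\beta>0$. In dimension two it equals $\beta^{-1/2}(\log n-\frac34\log\log n)+O_{\mathbb P}(1)$. This is the planar analogue of the Fyodorov–Hiary–Keating prediction, and it covers the characteristic polynomial of the Ginibre ensemble. In dimension $d\geq3$ it equals $\frac d2\big(\frac{(d+2)\log n}{d\beta}\big)^{2/(d+2)}+O_{\mathbb P}(1)$. The proofs assume neither decay of correlations nor absence of phase transitions.

## 1 Introduction

A quadrature $\mu_n=\frac1n\sum_i\delta_{y_i}$ for a measure $\pi$ is judged by its largest error over a class of integrands. When the nodes interact through a kernel $g$, the translates of $g$ form a natural class. The errors are then the values of $U^\pi-U^{\mu_n}$, where $U^\mu=g*\mu$. A uniform bound on this field is the main technical input of the quenched large deviations principle of Rouault, Bardenet and Maïda (2025). Their nodes form a *Coulomb gas*, with density proportional to

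$$\exp\Big(-\beta_n\Big[\frac1{2n^2}\sum_{i\ne j}g(y_i-y_j)+\frac1n\sum_iV(y_i)\Big]\Big),\qquad g(x)=\begin{cases}-\log|x|,&d=2,\\ |x|^{2-d},&d\ge3.\end{cases}\tag{1.1}$$

Let $\mu_V$ be the equilibrium measure and $D$ a ball in the interior of its support. We study

$$M_n=n^{2/d}\max_{z\in D}\big(U^{\mu_V}(z)-U^{\mu_n}(z)\big).$$

The opposite difference is infinite at every node.

For $d=2$ and $\beta_n=\beta n^2$, it is known that $M_n/\log n\to\beta^{-1/2}$ in probability. The analogy with log-correlated Gaussian fields predicts a correction $-\frac3{4\sqrt\beta}\log\log n$, followed by a term of order one. For $d\ge3$, Rouault et al. (2025) show that a regularized version of the field tends uniformly to zero, and leave the leading order open.

Our first result, Theorem 2.1, proves the planar prediction for every $\beta>0$. Our second result, Theorem 2.2, answers the question in dimension $d\ge3$ with the same precision.

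Section 2 states the results and Section 3 discusses their scope. Sections 4 and 5 treat the plane, and Section 6 treats higher dimensions. Auxiliary lemmas are proved in the appendix.

### Related work

**Extrema of characteristic polynomials.** Fyodorov, Hiary and Keating (2012) formulated their conjecture for unitary matrices. Arguin, Belius and Bourgade (2017) obtained the first term, and Paquette and Zeitouni (2018) the second. Chhaibi, Madaule and Najnudel (2018) proved tightness for circular $\beta$-ensembles, using their independent Verblunsky coefficients. In the plane, the first term is due to Lambert (2020) for $\beta=2$, to Lambert, Leblé and Zeitouni (2024) for all $\beta$, and to Peilen (2024) for general $V$. To our knowledge, the second term and tightness were open even for $\beta=2$. Our barrier argument follows Bramson (1983) and Bramson, Ding and Zeitouni (2016).

**Fluctuations of Coulomb gases.** Ward identities underlie the central limit theorems of Ameur, Hedenmalm and Makarov (2015), Leblé and Serfaty (2018), Bauerschmidt et al. (2019) and Serfaty (2023). Leblé and Zeitouni (2021) applied this method to characteristic functions. For general $\beta$, the error term, called the *anisotropy*, is usually controlled through free energy expansions and local laws such as those of Armstrong and Serfaty (2021). We replace these by a maximum principle and a rearrangement of the particles inside an ellipse. Lemma 5.1 and its proof are due to Thoma (2024), and Lemma 5.2 starts from a variant of his isotropic averaging. Lemma 5.3 is close to the variance transfer principle of Lachièze-Rey (2026).

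**Higher dimensions.** Cohen and Hernández (2025) bound linear statistics through exponential moments of the potential, and Lemma 6.1 is in that spirit. We combine it with the insertion formula of Widom (1963). That large holes cost their electrostatic energy was predicted by Jancovici, Lebowitz and Manificat (1993).

## 2 Definitions and main results

**Assumption 1.** We fix $\beta>0$ and take $\beta_n=\beta n^{1+2/d}$. The confinement is $V(x)=|x|^2/2$ if $d=2$, and $V(x)=(d-2)|x|^2/2$ if $d\geq3$. Thus $\mu_V$ is uniform on $B(0,1)$. The set $D$ is a closed ball of positive radius contained in $B(0,1-2\kappa)$, for some $\kappa>0$.

**Theorem 2.1.** *Under Assumption 1 with $d=2$, the sequence*

$$M_n-\frac1{\sqrt\beta}\Big(\log n-\frac34\log\log n\Big)$$

*is tight.*

For $\beta=2$, $M_n$ has the law of $\max_{z\in D}\big(\log|\det(z-G_n)|-\frac n2(|z|^2-1)\big)$, where $G_n$ has independent complex Gaussian entries of variance $1/n$.

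**Theorem 2.2.** *Under Assumption 1 with $d\ge3$, the sequence*

$$M_n-\frac d2\Big(\frac{(d+2)\log n}{d\beta}\Big)^{2/(d+2)}$$

*is tight.*

**Definition 2.3 (Microscopic variables).** Put $L=n^{1/d}$ and $x_i=Ly_i$. The law $\mathbb P$ of $(x_i)$ is proportional to $e^{-\beta H}$, where $H=\sum_{i<j}g(x_i-x_j)+\sum_iV(x_i)$. Let $m$ be the uniform measure of mass $n$ on $B(0,L)$, and set

$$X=\sum_i\delta_{x_i},\qquad \xi=X-m,\qquad \Psi=-g*\xi,\qquad \Phi=g*X+V.$$

The *bulk* is $B(0,(1-\kappa)L)$. We write $\xi(f)=\int f\,d\xi$ and $I(\nu)=\nu(g*\nu)$.

Then $M_n=\max_{LD}\Psi$. There is a constant $c_n$, equal to $dL^2/2$ when $d\geq3$, such that $\zeta=g*m+V-c_n$ is nonnegative and vanishes on $B(0,L)$. On that ball, $\Psi=c_n-\Phi$. Moreover,

$$H=\mathcal E_n+\frac12\iint_{x\ne y}g(x-y)\,d\xi\,d\xi+X(\zeta),\qquad \mathcal E_n=\tfrac12I(m)+m(V).\tag{2.1}$$

Since $g$ is superharmonic, every probability measure $\sigma$ on $B(0,L)$ that is radial about $z$ satisfies

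$$\Psi(z)\le\sigma(\Psi)+\sigma(V(\cdot-z)).\tag{2.2}$$

In the plane, high values of $\Psi$ become typical after a change of measure.

**Definition 2.4 (Tilts).** Let $d=2$ and $\langle f,f'\rangle=\frac1{2\pi}\int\nabla f\cdot\nabla f'$. A smooth function $\tau$ supported in $B(0,L)$ is *admissible* if, for some points $z,z'$ and a fixed constant $A_0$,

$$|\nabla^j\tau(x)|\le A_0\big((1+|x-z|)^{-j}+(1+|x-z'|)^{-j}\big),\qquad j=1,2.$$

We let $\mathbb P^\tau\propto e^{\sqrt\beta\,\xi(\tau)}\mathbb P$ and $Y(f)=\sqrt\beta\,\xi(f)-\langle f,\tau\rangle$.

Throughout, $n$ is large and $\|\cdot\|_p$ is the $L^p$ norm under the measure being considered. Constants may depend on $d,\beta,D,A_0$ and $p$.

**Proposition 2.5.** *Let $d=2$. There are $J\in\mathbb N$ and $\delta,\varepsilon_0,C>0$ with the following property. Let $\tau$ be admissible. Let $f$ be real, smooth and supported in a disc of radius $r\in[1,\varepsilon_0L]$ whose centre is within $\varepsilon_0L$ of $LD$. Put*

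$$\epsilon=r^{-\delta}\max_{0\le j\le J}r^j\|\nabla^jf\|_\infty.$$

*Let $\mathcal F$ be generated by the restriction of $X$ to the complement of an open set containing $\operatorname{supp}\nabla f$. Then, under $\mathbb P^\tau$,*

$$\big\|\mathbb E^\tau[Y(f)\mid\mathcal F]\big\|_1\le C\epsilon,\qquad \|Y(f)\|_{40}\le C\big(\langle f,f\rangle^{1/2}+\epsilon\big),\tag{2.3}$$

$$\big\|\mathbb E^\tau[e^{iY(f)}\mid\mathcal F]-e^{-\langle f,f\rangle/2}\big\|_1\le C(\epsilon+\epsilon^2).\tag{2.4}$$

The errors are summable over the scales $r=e^k$, down to the microscopic one. Circle averages of $\Psi$ can therefore be coupled to a Brownian motion accurately enough for barrier estimates.

Here is the idea of the proof. The obstruction to Gaussianity is an average of the shear stress. A slightly eccentric ellipse is preserved by a linear map of determinant one that has a small shear. If the stress inside the ellipse were not small, this map would lower the energy by a volume term at the cost of a boundary term. Under a Gibbs measure, that is unlikely.

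## 3 Discussion and perspectives

**Convergence in law.** We prove tightness, not convergence. A limit law should depend on the microscopic state of the gas, about which we assume nothing. The fluid phase of Boursier and Leblé (2026) is a natural first setting for this question.

**Other confinements and the edge.** We only treat quadratic $V$ and maxima in the bulk. In the plane, we expect the same centring for smooth $V$ with $\Delta V>0$. For $d\ge3$, the leading constant should depend on the largest equilibrium density in $D$, and may change if $D$ meets the edge.

## 4 Proofs: the maximum in dimension two

We prove Theorem 2.1 assuming Proposition 2.5.

### 4.1 Circle averages

Let $T=\lfloor\log(\varepsilon_1L)\rfloor$, with $\varepsilon_1\le e^{-3}\varepsilon_0$ fixed. Fix a smooth nondecreasing $\chi$ that vanishes on $(-\infty,0]$ and satisfies $\chi(t)+\chi(1-t)=1$. Let $\Psi_j(z)$ be the mean of $\Psi$ on $\partial B(z,e^t)$, integrated against $\chi'(t-j)\,dt$.

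For a compactly supported profile $\varphi$ on $\mathbb R$, put

$$f^z_\varphi(x)=-\int_{\log|x-z|}^\infty\varphi(t)\,dt,\qquad\text{so that}\qquad\langle f_\varphi^z,f_{\varphi'}^z\rangle=\int\varphi\varphi'.$$

Write $f^z_{k,j}$ for the function with profile $\chi(\cdot-k)-\chi(\cdot-j)$. For $0\le k\le j\le T$,

$$S_{k,j}(z):=\sqrt\beta\,(\Psi_k(z)-\Psi_j(z))=\sqrt\beta\,\xi(f^z_{k,j}).$$

All centres below are within $e^T$ of $LD$.

**Lemma 4.1.** *For fixed $\varepsilon_1$, the variables $\sup_{|z|\le L}|\Psi_T(z)|$ are tight.*

*Proof.* For every $f\in C_c^\infty(\mathbb R^2)$, including those whose support meets the unit circle, $n(\mu_n-\mu_V)(f)$ converges in law to a Gaussian with mean and variance continuous in $f$ (Leblé and Serfaty, 2018, Theorem 1). Also, with probability tending to one all $y_i$ lie in a fixed disc (Chafaï, Hardy and Maïda, 2018).

By Lévy's continuity theorem for random distributions (Fernique, 1967), $n(\mu_n-\mu_V)$, multiplied by a fixed cutoff, is tight in $\mathcal S'$. Its supremum over a bounded family of test functions is therefore tight. Up to additive constants, which $\xi$ ignores, the rescaled and cut-off test functions defining $\Psi_T(z)$ form such a family. ∎

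**Lemma 4.2.** *Let $\tau$ be a sum of at most two functions $\alpha f^z_{k,j}$, with $0\le\alpha\le2$ and the same $k$. Then*

$$\log\mathbb E e^{\sqrt\beta\xi(\tau)}=\tfrac12\langle\tau,\tau\rangle+O(1).$$

*If an event $O$ depends only on $X$ outside a neighbourhood of $\operatorname{supp}\tau$, then $|\mathbb P^\tau(O)-\mathbb P(O)|\le Ce^{-\delta k}$.*

*Proof.* The tilts $s\tau$, $0\le s\le1$, are admissible. Write $f^z_{k,j}=\sum_if^z_{i,i+1}$ and sum the first bound of (2.3) over $i$. This gives

$$\mathbb E^{s\tau}\big[\mathbf 1_O\big(\sqrt\beta\xi(\tau)-s\langle\tau,\tau\rangle\big)\big]=O(e^{-\delta k}),$$

also when $O$ is the whole space. Differentiate $\log\mathbb Ee^{s\sqrt\beta\xi(\tau)}$ and $\mathbb P^{s\tau}(O)$ in $s$, and integrate. ∎

For integers $k\ge0$ and $h\ge1$ with $k+h\le T$, put

$$W_j(z)=S_{k,k+j}(z)-\alpha j,\qquad u^h_j=1+\min(j,h-j),$$

$$G(z)=1+e^{2k}\big(|\nabla S_{k,k+h}(z)|^2+|\nabla^2S_{k,k+h}(z)|\big).$$

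For $y\geq1$ and a large fixed $M_0$, define

$$\mathcal B(z,y)=\{W_j(z)\ge-y-(u_j^h)^{1/20}\text{ for all }j\le h,\ \ W_h(z)\le y\},$$

$$\mathcal T(z)=\{(u_j^h)^{1/20}-M_0\le W_j(z)\le u^h_j+M_0\text{ for all }j\le h\}.$$

**Lemma 4.3.** *Let $\tau$ be admissible, with $\langle f^z_{k,k+j},\tau\rangle=\alpha j+O(1)$ for $0\le j\le h$.*

1. *We have $\mathbb E^\tau[G(z)\mathbf 1_{\mathcal B(z,y)}]\le Cy^3h^{-3/2}$.*
2. *If $z'$ satisfies the same hypothesis and $|z-z'|>2e^{k+h+1}$, then $\mathbb P^\tau(\mathcal B(z,y)\cap\mathcal B(z',y))\le Cy^6h^{-3}$.*
3. *If $O$ depends only on $X$ outside $B(z,2e^{k+h+1})$, then $\mathbb P^\tau(O\cap\mathcal T(z))\ge\big(c\,\mathbb P^\tau(O)-Ce^{-ck}\big)h^{-3/2}$.*

The proof is in Appendix A.1. The constants in Lemmas 4.2 and 4.3 do not depend on $\varepsilon_1$.

### 4.2 Upper bound

Take $\alpha=2-\frac{3\log T}{4T}$. Cover $LD$ by $O(1)$ squares $Q$ of side $e^T$ centred in $LD$. For $y\ge1$, put

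$$b_j=\alpha(T-j)+y+(u_j^T)^{1/20}.$$

If $\max_QS_{0,T}>b_0$, there is a largest $k<T$ with $\max_QS_{k,T}>b_k$. Let $p_k$ be the probability that this index is $k$.

On a square of side $r$, every smooth $F$ satisfies $\sup|F|\le C\int(r^{-2}|F|+r^{-1}|\nabla F|+|\nabla^2F|)$. Apply this to $F=\chi(S_{k,T}-b_k+1)$ with $r=e^k$:

$$p_k\le Ce^{-2k}\int_Q\mathbb E\big[G(z);\ S_{k,T}(z)\ge b_k-1,\ S_{j,T}(z)\le b_j\text{ for all }j>k\big]\,dz.$$

Put $h=T-k$ and $y_k=y+(u^T_k)^{1/20}$. Since $u^T_{k+j}\le u^T_k+u^h_j$, the event in the integral implies $W_j\ge-1-(u^h_j)^{1/20}$ for all $j$. It also implies $W_h\in[y'-1,y')$ for some $y'\in y_k+\mathbb N$, and hence $\mathcal B(z,y')$.

For $\tau=\alpha f^z_{k,T}$, Lemma 4.2 gives $d\mathbb P/d\mathbb P^\tau\le Ce^{-\alpha^2h/2-\alpha W_h}$. Lemma 4.3(1) now yields

$$p_k\le Ce^{(2-\alpha^2/2)h}h^{-3/2}\,y_k^3e^{-\alpha y_k}\le Cy_k^3e^{-\alpha y_k},$$

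because $(2-\alpha^2/2)h\le\frac32h\frac{\log T}T\le\frac32\log h+C$. Thus $\sum_kp_k\le Cy^3e^{-\alpha y}$.

Finally, (2.2) gives $\Psi\le\Psi_0+C=\beta^{-1/2}S_{0,T}+\Psi_T+C$, and $\alpha T=\log n-\frac34\log\log n+O(1)$. Lemma 4.1 completes the upper bound.

### 4.3 Lower bound

Fix $\varepsilon>0$ and a large integer $k$, chosen below in terms of $\varepsilon$. Put $h=T-k$ and $\alpha=2-\frac{3\log h}{4h}$, so that $e^{-\alpha^2h/2}\asymp e^{-2h}h^{3/2}$. For $z_0\in LD$, let

$$Z=e^{-2k}\int_{B(z_0,e^{T-1})}\mathbf 1_{\mathcal T(z)}\,dz.$$

This variable depends only on $X$ in $B(z_0,e^{T+2})$.

**First moment.** For $\tau=\alpha f^z_{k,T}$, we have $d\mathbb P/d\mathbb P^\tau\asymp e^{-2h}h^{3/2}$ on $\mathcal T(z)$. Hence $\mathbb P(\mathcal T(z))\le Ce^{-2h}$. By Lemmas 4.2 and 4.3(3), we can fix $k=k(\varepsilon)$ such that

$$\mathbb E[Z\mathbf 1_O]\ge c\varepsilon\tag{4.1}$$

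whenever $\mathbb P(O)\ge\varepsilon$ and $O$ depends only on $X$ outside $B(z_0,e^{T+2})$.

**Second moment.** Pairs with $|z-z'|<e^{k+3}$ contribute $O(1)$ to $\mathbb EZ^2$. Otherwise, $e^{k+l+2}\le|z-z'|<e^{k+l+3}$ for some $1\le l<h$. Put $u=u_l^h$ and

$$\tau=\alpha\big(f^z_{k,T}+f^{z'}_{k,k+l}\big).$$

The bound $|\nabla f^z_{k,j}(x)|\le|x-z|^{-1}$ gives $\langle f^z_{k,j},f^{z'}_{k,j'}\rangle=O(1)$ for $j'\le k+l$. Consequently $\langle\tau,\tau\rangle=\alpha^2(h+l)+O(1)$. Also, Lemma 4.3 applies at $z$ up to horizon $h$, and at $z'$ up to horizon $l$.

On $\mathcal T(z)\cap\mathcal T(z')$, we have $\sqrt\beta\xi(\tau)\ge\alpha^2(h+l)+\alpha u^{1/20}-C$. Therefore

$$\mathbb P(\mathcal T(z)\cap\mathcal T(z'))\le Ce^{-2(h+l)}\,h^{\frac32(1+l/h)}\,e^{-\alpha u^{1/20}}\,\mathbb P^\tau(\mathcal T(z)\cap\mathcal T(z')).$$

If $l\ge h/2$, Lemma 4.3(2) with horizon $l$ and $y=u+M_0$ bounds the last probability by $Cu^6h^{-3}$. If $l<h/2$, Lemma 4.3(1) bounds it by $Ch^{-3/2}$, and $h^{3l/2h}\le Cl^{3/2}$. In both cases, the right-hand side is at most $Ce^{-2(h+l)}u^6e^{-\alpha u^{1/20}}$. These pairs have measure $O(e^{4k+2h+2l})$. Summing over $l$ gives $\mathbb EZ^2\le C$.

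**Conclusion.** Given an integer $K$, choose $\varepsilon_1$ so small that $LD$ contains $K$ disjoint discs of radius $e^{T+2}$. Let $Z_1,\dots,Z_K$ be the corresponding variables, and $O_\nu=\{Z_1=\dots=Z_\nu=0\}$. If $\mathbb P(O_{\nu-1})\ge\varepsilon$, then (4.1) and Cauchy–Schwarz give

$$\mathbb P(O_{\nu-1})-\mathbb P(O_\nu)\ge\frac{\mathbb E[Z_\nu\mathbf 1_{O_{\nu-1}}]^2}{\mathbb EZ_\nu^2}\ge c\varepsilon^2.$$

Choosing $K>1/(c\varepsilon^2)$ forces $\mathbb P(O_K)<\varepsilon$. Outside $O_K$, some $z$ satisfies

$$M_n\ge\Psi_k(z)\ge\beta^{-1/2}(\alpha h-M_0)+\Psi_T(z).$$

Since $\alpha h=\log n-\frac34\log\log n+O_\varepsilon(1)$, Lemma 4.1 finishes the proof of Theorem 2.1. ∎

## 5 Proofs: Gaussian approximation under a tilt

### 5.1 Local bounds

The next two lemmas are proved in Appendix A.2. They hold under $\mathbb P^\tau$ for admissible $\tau$ when $d=2$, and under $\mathbb P$ when $d\geq3$. Fix a smooth radial probability density $\eta$ supported in $B(0,1)$, and put $\mathbf F=\nabla(\eta*\Phi)$.

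**Lemma 5.1.** *For every ball $B$ of radius $r\ge1$ and every integer $Q\ge Cr^d$, the probability that $X(B)\ge Q$ is at most $2e^{-Q}$.*

**Lemma 5.2.** *For every $p<\infty$ and every $w$ in the bulk, $\|\mathbf F(w)\|_p\le C_p$.*

In the bulk, $\operatorname{div}\mathbf F$ is a constant multiple of $\eta*\xi$. Decompose $f=(f-\eta*\eta*f)+\eta*\eta*f$. Use Lemma 5.1 on the first term, and integration by parts with Lemma 5.2 on the second. For bounded measurable $f$ supported well inside the bulk, this gives

$$\|\xi(f)\|_p\le C_p\int\operatorname{osc}_{B(x,3)}f\ dx.\tag{5.1}$$

For the rest of this section $d=2$, and expectations are under $\mathbb P^\tau$. We take $\varepsilon_0$ small enough for all the discs below to lie well inside the bulk.

Call a function *$s$-smooth* if it is supported in a disc of radius $O(s)$ and its $j$-th derivatives are $O(s^{-j})$. We use the same term for kernels in two variables. Each estimate uses only finitely many derivatives, and $J$ is the largest order needed. By (5.1), for $s\ge1$, $s$-smooth $f$ and convex $\Omega$,

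$$\|\xi(f)\|_p+\|\xi(f\mathbf 1_\Omega)\|_p\le C_ps.\tag{5.2}$$

**Cells.** An $s$-smooth kernel has a Fourier expansion $\sum_\iota a_\iota f_\iota(x)f'_\iota(y)$ in cut-off exponentials, with rapidly decaying coefficients. Its integral against $\xi\otimes\xi$ is thus bounded in $L^p$ by a product of two $L^{2p}$ bounds for $s$-smooth statistics. The same holds when either copy of $\xi$ is restricted to a set.

A kernel that is singular at $v=x-y=0$ is cut into a piece $|v|\le2$ and dyadic pieces $|v|\asymp s$. A partition of unity in $x$ cuts the latter into multiples of $s$-smooth kernels, which we call *cells*. For a bounded kernel, the piece $|v|\le2$ contributes $O(1)$ per unit area, by Lemma 5.1.

**Far field.** Let $\theta$ be a smooth radial cutoff, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Identify $\mathbb R^2$ with $\mathbb C$. For $r\ge1$, the function

$$P_{w,r}(x)=\int\log|x-y|\,\Big(1-\theta\Big(\frac{y-w}{4r}\Big)\Big)d\xi(y)$$

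is harmonic in $B(w,4r)$. On $\partial B(w,3r)$,

$$\nabla P_{w,r}(x)=-\mathbf F(x)-\xi\big(\nabla(\eta*\log|\cdot|)(x-\cdot)\,\theta((\cdot-w)/4r)\big).$$

This is $O(\log2r)$ in $L^p$, by Lemma 5.2 and (5.1). Cauchy's formula gives

$$P_{w,r}(x)-P_{w,r}(w)=r\operatorname{Re}\sum_{j\ge1}a_j\Big(\frac{x-w}r\Big)^j,\qquad\|a_j\|_p\le C_p3^{-j}\log2r.\tag{5.3}$$

### 5.2 The Ward identity

Let $f$ be $r$-smooth and supported in $B(w_0,r)$. Put $\psi=\nabla f/2$ and

$$K(x,y)=\frac{(\psi(x)-\psi(y))\cdot(x-y)}{|x-y|^2},\qquad\mathcal A=\frac12\iint_{x\ne y}K\,d\xi\,d\xi.$$

We have $\int K(x,y)\,dm(y)=\psi(x)\cdot x-f(x)$ and $\frac12\iint K\,dm\,dm=\int\psi\cdot x\,dm$. Hence

$$\sum_i\psi(x_i)\cdot\nabla_iH=\xi(f)-\mathcal A.$$

A bounded $\mathcal F$-measurable variable $Z$ is invariant under the flow of $\psi$. Differentiating the change of variables along this flow gives, for smooth $\phi$,

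$$\mathbb E\big[Z\phi(Y(f))\,(Y(f)-e_f)\big]=\mathbb E\big[Z\phi'(Y(f))\,(\langle f,f\rangle+e'_f)\big],\tag{5.4}$$

where

$$e_f=\sqrt\beta\,\mathcal A+\xi(\psi\cdot\nabla\tau)+\beta^{-1/2}\xi(\operatorname{div}\psi),\qquad e'_f=\tfrac12\xi(|\nabla f|^2).$$

By (5.1) and admissibility, $e'_f$ and the last two terms of $e_f$ are $O(r^{-1}\log2r)$ in every $L^p$. Also $\langle f,\tau\rangle=O(1)$. Taking $\phi(y)=y^{p-1}$ with $p$ even gives

$$\|Y(f)\|_p\le C_p\big(\langle f,f\rangle^{1/2}+\|e_f\|_p+\|e_f'\|_p^{1/2}\big).\tag{5.5}$$

With $\theta_0=\theta((\cdot-w_0)/4r)$, we can write

$$\mathcal A=\frac12\iint_{x\ne y}K(x,y)\theta_0(x)\theta_0(y)\,d\xi\,d\xi+\xi(\psi\cdot\nabla P_{w_0,r}).\tag{5.6}$$

Here $|\nabla^jK|\le C_jr^{-2}|v|^{-j}$, and there are $O(r^2/s^2)$ cells at scale $s$. By (5.2), each scale contributes $O(1)$. Together with (5.3), this gives $\|\mathcal A\|_p\le C_p\log2r$. Then (5.5) improves the smooth part of (5.2) to

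$$\|\xi(f)\|_p\le C_p\log2s\qquad\text{for $s$-smooth }f.\tag{5.7}$$

For sharp cutoffs, we gain a power after averaging over translations. The following lemma is proved in Appendix A.3.

**Lemma 5.3.** *Let $\Omega$ be an ellipse centred at $0$ with both axes of order $\ell$, and let $f$ be $\ell$-smooth. Averaging $w$ over a disc of radius $r\ge\ell$,*

$$\operatorname{avg}_w\mathbb E\,\big|\xi\big((f\mathbf 1_\Omega)(\cdot-w)\big)\big|^2\le C\ell^{2-1/16}.$$

### 5.3 The anisotropy is small

**Proposition 5.4.** *There is $c>0$ such that $\|\mathcal A\|_1\le Cr^{-c}$.*

*Proof.* We may assume that $r$ is large. Put $\ell=r^{1/4}$ and define the local stress

$$\mathcal S(\varphi)=\iint_{x\ne y}\varphi(x)\,\frac{\bar v}v\,\theta\Big(\frac v{2\ell}\Big)\,d\xi\,d\xi.$$

*Step 1: localization.* By (5.7), the scales $s\gtrsim\ell$ in (5.6) contribute $O(\sum_{s\gtrsim\ell}s^{-2}\log^2s)$, and the far field contributes $O(r^{-1}\log^2r)$. In the remaining part, expand

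$$K=\operatorname{Re}\partial\psi(x)+\operatorname{Re}\big(\bar\partial\psi(x)\,\bar v/v\big)+K',\qquad|\nabla^jK'|\le C_jr^{-3}|v|^{1-j}.$$

By (5.2), $K'$ contributes $O(\ell/r)$. In the first term we restore the diagonal, at the cost of a multiple of $\xi(\operatorname{div}\psi)$. It then consists of $O(r^2/\ell^2)$ cells of scale $\ell$, and contributes $O(\ell^{-2}\log^2\ell)$. Thus

$$\big\|\mathcal A-\tfrac12\operatorname{Re}\mathcal S(\bar\partial\psi)\big\|_1\le C/\ell.$$

By linearity, it suffices to prove $\|\mathcal S(\varphi)\|_1\le Cr^{2-c}$ for nonnegative $r$-smooth $\varphi$. Below, $w$ is averaged over a disc of radius $O(r)$ containing $\operatorname{supp}\varphi$.

*Step 2: a rearrangement.* For $|\omega|=1$ and $0<t\le1/10$, let

$$Rx=i(x\cosh t+\omega\bar x\sinh t).$$

Then $\det R=1$ and $R^2=-\mathrm{Id}$. So $R$ preserves the ellipse $\Omega=\{|x|^2+|Rx|^2\le\ell^2\}$. Moreover,

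$$\lambda(v):=\log\frac{|Rv|}{|v|}=t\operatorname{Re}(\omega\bar v/v)+t^2\lambda'(v),$$

where $\lambda'$ is homogeneous of degree zero and smooth away from $0$, uniformly in $t$ and $\omega$.

Let $R_wx=w+R(x-w)$ on $\Omega_w=w+\Omega$, and $R_wx=x$ elsewhere. This bijection preserves Lebesgue measure and $m$. Let $Q_w$ be the change in $H$ when $R_w$ is applied to all the particles. By (2.1),

$$Q_w=-\frac12\iint_{x\neq y}\mathbf 1_{\Omega_w}(x)\lambda(v)\theta(v/2\ell)\,d\xi\,d\xi+B_w,\tag{5.8}$$

where

$$B_w=\iint_{\Omega_w\times\Omega_w^c}\Big[\log|x-y|-\log|R_wx-y|+\tfrac12\lambda(v)\theta(v/2\ell)\Big]d\xi\,d\xi.$$

A change of variables gives $\mathbb E\exp\big(-\beta Q_w+\sqrt\beta X(\tau\circ R_w-\tau)\big)=1$. Hence $\mathbb E(Q_w)_-\le C+C\ell^3\sup_{\Omega_w}|\nabla\tau|$, and

$$\operatorname{avg}_w\mathbb E(Q_w)_-\le C(1+\ell^4/r)\le C.\tag{5.9}$$

*Step 3: the boundary term.* We claim that, for some $c_1>0$,

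$$\operatorname{avg}_w\mathbb E|B_w|\le C\ell^{2-c_1}.\tag{5.10}$$

Split the two logarithmic terms using $\theta((y-w)/4\ell)$. Their far part is $\xi\big(\mathbf 1_{\Omega_w}(P_{w,\ell}-P_{w,\ell}\circ R_w)\big)$. By (5.3), Lemma 5.3 and Cauchy–Schwarz, it contributes $O(\ell^{2-1/32}\log\ell)$.

Up to the cutoff, each remaining kernel is a function of $v'=x-y$ or of $v'=R_wx-y$. Decompose it dyadically in $v'$. Since $x,R_wx\in\Omega_w$ and $y\notin\Omega_w$, only $O(\ell/s)$ cells contribute at scale $s$. Fix a small $a>0$.

- For $|v'|\le2$, the kernel is at most $C(1+|\log\operatorname{dist}(y,\partial\Omega_w)|)$. The square of this bound has a bounded average when $w$ moves in a unit disc. By Cauchy–Schwarz and Lemma 5.1, the $O(\ell)$ unit cells contribute $O(\ell)$.
- By (5.2), the scales $s\le\ell^{1-a}$ contribute $O(\sum_s(\ell/s)s^2\log\ell)=O(\ell^{2-a}\log\ell)$.
- The rest is the translate by $w$ of a fixed kernel, with $j$-th derivatives $O(\ell^{aj}\ell^{-j}\log\ell)$. Expand it at scale $\ell$, and apply Lemma 5.3 in $x$ and (5.2) in $y$. It contributes $O(\ell^{J_0a+2-1/32}\log\ell)$, for an absolute constant $J_0$.

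Taking $a<1/(64J_0)$ proves (5.10).

*Step 4: conclusion.* By (5.2), the term $t^2\lambda'$ in (5.8) contributes $O(t^2\ell^2\log\ell)$. Thus (5.8)–(5.10) give

$$\operatorname{avg}_w\mathbb E\big(\operatorname{Re}\omega\mathcal S(\mathbf 1_{\Omega_w})\big)_+\le C\ell^2\big(t^{-1}\ell^{-c_1}+t\log\ell\big).$$

Choose $t=\ell^{-c_1/2}/10$ and integrate against $\varphi(w)\,dw/|\Omega|$. With $\tilde\varphi=\varphi*\mathbf 1_\Omega/|\Omega|$, we obtain

$$\mathbb E\big(\operatorname{Re}\omega\mathcal S(\tilde\varphi)\big)_+\le Cr^2\ell^{-c_1/2}\log\ell.$$

The function $(r/\ell)(\varphi-\tilde\varphi)$ is $r$-smooth, so $\|\mathcal S(\varphi-\tilde\varphi)\|_1\le Cr\ell\log\ell$ by (5.2). Taking $\omega=\pm1,\pm i$ concludes. ∎

*Proof of Proposition 2.5.* Interpolate Proposition 5.4 with $\|\mathcal A\|_{80}\le C\log2r$. Since $e_f$ is linear and $e_f'$ is quadratic in $f$, for small $\delta$ we get

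$$\|e_f\|_{40}\le C\epsilon,\qquad\|e'_f\|_{40}\le C\epsilon^2.$$

Now (2.3) follows from (5.4) with $\phi=1$ and from (5.5).

For $|Z|\le1$, the function $\gamma(s)=\mathbb E[Ze^{isY(f)}]$ satisfies $\gamma'(s)=-s\langle f,f\rangle\gamma(s)+O(\epsilon+\epsilon^2)$ on $[0,1]$, by (5.4). Solving this equation and taking the supremum over $Z$ proves (2.4). ∎

## 6 Proofs: the maximum in dimension $d\ge3$

Let $Z_n=\frac1{n!}\int e^{-\beta H}$ and $\tilde g=\eta*\eta*g\le g$. For a ball $B=B(w,\rho)\subset B(0,L)$, let $m_B=\mathbf 1_Bm$. Then

$$m(B)=\rho^d,\qquad g*m_B=\tfrac d2\rho^2-V(\cdot-w)\ \text{ on }B,\qquad\Gamma(\rho):=\tfrac12I(m_B)=\frac{d\rho^{d+2}}{d+2}.$$

Define $\rho_*$ by $\beta\Gamma(\rho_*)=\log n$. We must show that $M_n-\frac d2\rho_*^2$ is tight.

**Lemma 6.1.** *We have $\mathbb E\,m(\Psi)=O(n)$ and $\log(Z_{n+1}/Z_n)=-\beta c_n+O(1)$.*

*Proof.* The kernel $\tilde g$ is bounded and positive definite, and $g-\tilde g\ge0$ is integrable. So the double integral in (2.1) is at least $-Cn$, and $\int e^{-\beta(H-\mathcal E_n)/2}\le(Cn)^n$. Jensen's inequality for independent points of law $m/n$ gives $\int e^{-\beta(H-\mathcal E_n)}\ge(cn)^n$. Therefore $\mathbb EH=\mathcal E_n+O(n)$ and $\mathbb EX(\zeta)=O(n)$.

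Dilating the particles gives $d\,\mathbb EX(V)-(d-2)\mathbb EH=dn/\beta$. Since $d\,m(V)=(d-2)\mathcal E_n$, we get $\mathbb E\xi(V)=O(n)$. The first claim follows from $m(\Psi)=\xi(V)-X(\zeta)$.

By Jensen's inequality,

$$(n+1)Z_{n+1}/Z_n=\mathbb E\int e^{-\beta\Phi}\ge cn\,e^{-\beta c_n}.$$

Conversely, let $\Phi_1=V(x_1)+\sum_{j>1}g(x_1-x_j)$. Then $n\mathbb E\Phi_1=\mathbb E[2H-X(V)]=nc_n+O(n)$. If $\gamma$ is the centred Gaussian density of covariance $L^2\mathrm{Id}$, Jensen's inequality gives

$$Z_{n-1}/(nZ_n)=\mathbb E\big[\gamma(x_1)e^{\beta\Phi_1}\big]\ge cn^{-1}e^{\beta c_n}.$$

As $c_{n+1}-c_n=O(1)$, the lemma follows. ∎

### 6.1 Upper bound

Let $B$ have radius $\rho$, where $q=\rho^d$ is a positive integer. Inserting $q$ particles in $B$ and using Lemmas 5.1 and 6.1 gives

$$\mathbb E\int_{B^q}e^{-\beta\sum_i\Phi(z_i)-\beta\sum_{i<j}g(z_i-z_j)}dz=\frac{Z_{n+q}}{Z_n}\,\mathbb E_{n+q}\Big[q!\binom{X(B)}q\Big]\le(Cq)^qe^{-\beta qc_n}.\tag{6.1}$$

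For $q=1$ this bounds $\int_{B\cap B(0,L)}\mathbb Ee^{\beta\Psi}$. Together with Lemma 6.1, we obtain

$$\sup_w\int_{B(w,1)\cap B(0,L)}\mathbb E\Psi_+^2\le C,\qquad\int_{B(0,L)}\mathbb E|\Psi|\le Cn.\tag{6.2}$$

Now take $q=\lceil\rho_*^d\rceil$ and $B=B(z,\rho)$, with $z$ in the bulk. Jensen's inequality in (6.1) gives $\mathbb Ee^{\beta m_B(\Psi)}\le e^{\beta\Gamma(\rho)+Cq}$. By (2.2), $q\Psi(z)\le m_B(\Psi)+\frac d2q\rho^2-2\Gamma(\rho)$. Hence

$$\mathbb Ee^{\beta q(\Psi(z)-d\rho^2/2)}\le e^{Cq-\beta\Gamma(\rho)}\le e^{Cq}/n.$$

Applying (2.2) on a unit ball also gives $e^{\beta qM_n}\le C^q\int_{LD+B(0,1)}e^{\beta q\Psi}$. Thus $\mathbb P(M_n\ge\frac d2\rho^2+y)\le e^{(C-\beta y)q}$. Since $\rho^2=\rho_*^2+o(1)$, this is the upper bound.

### 6.2 Lower bound

Let $q=\rho^d\to\infty$ be integers with $q\le\log n$. For $w\in LD$, let $X_w$ be the counting measure of the $q$ particles nearest to $w$. Put $X'=X-X_w$ and $\Psi'=c_n-V-g*X'$. Call $w$ *good* if $X_w$ is supported in $B(w,2\rho)$ and

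$$\Psi'(w)\ge\tfrac d2\rho^2-M,\qquad H(X)-H(X')\ge qc_n-\Gamma(\rho)-Mq.$$

**Lemma 6.2.** *For every $\varepsilon>0$ there is $M$, independent of the sequence $q$, such that for large $n$, with probability at least $1-\varepsilon$, the good points fill half of the volume of $LD$.*

The proof is in Appendix A.4. Fix $\varepsilon$ and this $M$. For a large fixed $y$, choose $q$ with $\frac d2\rho^2=\frac d2\rho_*^2-y+o(1)$. Then $\beta\Gamma(\rho)\le\log n-\beta qy/2$ for large $n$. Let

$$E=\{M_n<\tfrac d2\rho^2-M-1\}.$$

Suppose that $E$ holds and $w$ is good. The set $\{w'\in LD:\Psi'(w')\ge\frac d2\rho^2-M\}$ depends only on $X'$ and contains $w$. Its points satisfy $g*X_w(w')>1$, so its volume is at most $Cq^d$.

Integrate first over the $q$ removed particles, then over $w$, and finally over $X'$:

$$\int_{LD}\mathbb P(E,\ w\text{ good})\,dw\le Cq^d\,\frac{Z_{n-q}}{Z_n}\,\frac{|B(0,2\rho)|^q}{q!}\,e^{-\beta(qc_n-\Gamma(\rho)-Mq)}\le n\,e^{(C+\beta M-\beta y/2)q}.$$

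For $y$ large this is $o(n)$. Lemma 6.2 then gives $\limsup\mathbb P(E)\le\varepsilon$, which proves Theorem 2.2. ∎

## A Proof of auxiliary lemmas

### A.1 Proof of Lemma 4.3

**Gaussian estimates.** Let $B$ be a standard Brownian motion and $u(t)=1+\min(t,h-t)$, with $h\geq1$ real. We use two classical estimates. For fixed $A$, all $y\ge1$, and a large fixed $M$,

$$\mathbb P\big(B_t\ge-y-Au(t)^{1/20}\text{ on }[0,h],\ B_h\le y\big)\le C_Ay^3h^{-3/2},\tag{A.1}$$

$$\mathbb P\big(u(t)^{1/20}-M\le B_t\le u(t)+M\text{ on }[0,h]\big)\ge ch^{-3/2}.\tag{A.2}$$

For (A.1), see Bramson, Ding and Zeitouni (2016, Section 3). For (A.2), condition on $B>-1$ and $B_h\in[0,1]$, an event of probability $\asymp h^{-3/2}$. Each half of the resulting Bessel bridge has bounded density with respect to a three-dimensional Bessel process, which eventually lies between $t^{1/20}$ and $t$.

Put $\bar B_j=\int\chi'(t-j)B_t\,dt$. Its covariances at distinct indices are those of $(B_{j+1/2})$, and its variances are smaller by a constant. Adding independent Gaussians and then interpolating with independent Brownian bridges therefore produces a Brownian motion. With probability bounded below, independently of $\bar B$, all the added terms near each $j$ are at most $C(u_j^h)^{1/20}$. So (A.1) implies

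$$\mathbb P\big(\bar B_j\ge-y-(u^h_j)^{1/20}\text{ for all }j\le h,\ \bar B_h\le y\big)\le Cy^3h^{-3/2}.\tag{A.3}$$

**Coupling.** Shift profiles by $k$, writing $Y[\varphi]=Y(f^z_{\varphi(\cdot-k)})$. For $0\le i\le h$, let $\omega_i$ be a smooth cutoff supported in $(i,i+1)$, equal to $1$ except within $w_i=\frac14e^{-\delta(k+i)/2J}$ of the endpoints. For the profiles $\omega_i$ and $\omega_i\chi(\cdot-i)$, the error parameter of Proposition 2.5 is $O(e^{-\delta(k+i)/2})$.

Let $\mathcal G_i$ be generated by $O$, by $X$ in $\bar B(z,e^{k+i})$, and by the independent auxiliary variables used before step $i$. Consider

$$\mathbf Y_i=\big(Y[\omega_i],\,Y[\omega_i\chi(\cdot-i)]\big).$$

By (2.4), its conditional characteristic function given $\mathcal G_i$, at $s\in\mathbb R^2$, differs from the Gaussian one by $O((1+|s|^2)e^{-\delta(k+i)/2})$ in $L^1$. Convolve with a small Gaussian, apply Fourier inversion, and truncate using (2.3). This bounds the expected Wasserstein-1 distance between the two laws by $Ce^{-a(k+i)}$, for some $a>0$.

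We can thus construct $B$ successively on the intervals $[i,i+1]$, with increments after time $i$ independent of $\mathcal G_i$, such that

$$\Big\|\mathbf Y_i-\Big(\int\omega_i\,dB,\int\omega_i\chi(\cdot-i)\,dB\Big)\Big\|_{20}\le Ce^{-a(k+i)}.$$

Here we interpolated between $L^1$ and $L^{40}$, and decreased $a$.

Let $\varphi_j=\chi-\chi(\cdot-j)$. Each $\omega_i\varphi_j$ is a combination of the two profiles above, with coefficients in $\{0,\pm1\}$. The remainder $\varphi_j(1-\sum_i\omega_i)$ is a sum of smooth profiles of width $O(w_i)$ near the integers $i$. As $j$ varies, only boundedly many different profiles occur near each $i$. By (2.3), their statistics are $O(e^{-a(k+i)})$ in $L^{20}$, and so are their Wiener integrals. Since $\int\varphi_j\,dB=\bar B_j-\bar B_0$, we obtain

$$\max_{j\le h}\big|W_j-(\bar B_j-\bar B_0)\big|\le C+\sum_{i=1}^{h+1}\Delta_i,\qquad\|\Delta_i\|_{20}\le Ce^{-a(k+i)},\tag{A.4}$$

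where $\Delta_i\geq0$ is $\mathcal G_i$-measurable.

For two centres with disjoint discs, perform the steps alternately at $z$ and $z'$. This gives (A.4) for both, with independent Brownian motions and a common filtration.

**Parts 1 and 2.** By (2.3), and because $\langle f,\tau\rangle=O(1)$ for $r$-smooth $f$, the variable

$$e^k|\nabla S_{k+i,k+i+1}(z)|+e^{2k}|\nabla^2S_{k+i,k+i+1}(z)|$$

is $O(e^{-i})$ in $L^{20}$. It is $\mathcal G_{i+2}$-measurable, and we add it to $\Delta_{i+2}$. Then $G(z)\le C(1+\sum_i\Delta_i)^2$ and $\|\Delta_i\|_{20}\le Ce^{-ai}$.

Call $i$ *bad* if $\Delta_i>e^{-ai/2}$. This event lies in $\mathcal G_i$ and has probability $O(e^{-ai/2})$. Decompose according to the last bad index $i$, taking $i=1$ if there is none. By Cauchy–Schwarz, the indices $i>h/2$ contribute $O(e^{-ch})$.

For $i\le h/2$, put $N_i=i+\Delta_1+\dots+\Delta_i+\sup_{t\le i}|B_t|$, which is $\mathcal G_i$-measurable. If $i$ is the last bad index, then $G(z)\le CN_i^2$. Moreover, $\mathcal B(z,y)$ then forces the Brownian motion restarted at time $i$ to satisfy the event in (A.3), with horizon $h-i$ and parameter $y+CN_i$. Conditioning on $\mathcal G_i$ bounds the contribution by

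$$Ch^{-3/2}\,\mathbb E^\tau\big[N_i^2(y+CN_i)^3;\ i\text{ bad or }i=1\big]\le Cy^3h^{-3/2}\,i^5e^{-ai/4}.$$

Summing proves part 1. For part 2, add the error variables of the two centres. The two restarted motions are independent, so the conditional bound is $C(y+CN_i)^6h^{-3}$, and the same summation applies.

**Part 3.** Return to the variables of (A.4). An index $i$ is now bad with probability $O(e^{-ak-ai/2})$. Let $E$ be the event in (A.2) with horizon $h+1$. It is independent of $O$. If $M_0$ is large, $E$ implies $\mathcal T(z)$ unless some index is bad.

On $E$ we have $|B_i|\le i+C$. Conditioning on $\mathcal G_i$ and using (A.3) gives, for $i\le h/2$,

$$\mathbb P^\tau(E,\ i\text{ bad})\le Ci^3e^{-ak-ai/2}h^{-3/2}.$$

For $i>h/2$ this bound is immediate. Subtracting the sum over $i$ from $\mathbb P^\tau(O\cap E)\ge c\,\mathbb P^\tau(O)h^{-3/2}$ concludes. ∎

### A.2 Proofs of Lemmas 5.1 and 5.2

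*Proof of Lemma 5.1.* Fix a large integer $K$. Let $B'$ be concentric with $B$, of radius $(K+1)r$, and put $\Lambda=(K+1)^d$. Given $Q$ specified particles in $B$, displace them by independent uniform vectors in $B(0,Kr)$.

On average, their interaction with the other particles does not increase, by superharmonicity. Each mutual interaction drops by at least $cr^{2-d}$. The one-body terms, including the tilt, increase by at most $CQK^2r^2$. For $Q\ge Cr^d$ with $C$ large, the logarithm of the density thus increases on average by at least $(\Lambda+1)Q$.

The displacement preserves $X(B')$. Apply Jensen's inequality, integrate, and sum over the choices of the $Q$ particles. When $X(B')<\Lambda Q$, at most $2^{\Lambda Q}$ subsets of particles lie in $B'$. Hence

$$\mathbb P^\tau\big(X(B)\ge Q,\ X(B')<\Lambda Q\big)\le2^{\Lambda Q}e^{-(\Lambda+1)Q}\le e^{-Q}.$$

Iterate with $(B',\Lambda Q)$ until the threshold exceeds $n$. ∎

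*Proof of Lemma 5.2.*

*Step 1: the field near a particle.* Fix all the particles but one, and let $\Phi'$ be the sum of their potentials and $V$. Given $x$, choose $x'\in\bar B(x,1)$ and a unit vector $\mathbf e$ such that

$$\mathbf e\cdot\nabla(\eta*\Phi')(x')=b(x):=\max_{\bar B(x,1)}|\nabla(\eta*\Phi')|.$$

For small $c$, the function

$$p(y)=\frac{\mathbf 1_{B(x,2)}(y)}{|B(0,2)|}-c\,\mathbf e\cdot\nabla\eta(x'-y)$$

is a bounded probability density. Superharmonicity gives $\int\Phi'p\le\Phi'(x)+C-cb(x)$. By Jensen's inequality,

$$e^{-\beta\Phi'(x)+c\beta b(x)}\le C\int_{B(x,2)}e^{-\beta\Phi'}.$$

The tilt changes by a bounded factor on $B(x,2)$, and a single particle contributes a bounded amount to $\mathbf F$. Put $b_i=\max_{\bar B(x_i,1)}|\mathbf F|$. Integrating over $x\in B(z,1)$ gives, for every $z$ and some $c'>0$,

$$\mathbb E^\tau\sum_{x_i\in B(z,1)}e^{c'b_i}\le C\,\mathbb E^\tau X(B(z,3))\le C.\tag{A.5}$$

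*Step 2: a macroscopic bound.* We claim that $|\mathbf F|\le\kappa L/2$ throughout $B(0,L-1)$, except with probability $O(e^{-c\log^2n})$. There $\mathbf F=\nabla(\eta*g)*\xi$, and the kernel is $O((1+|x|)^{1-d})$. Split it smoothly at distance $\varepsilon L$.

By Lemma 5.1 and a union bound over lattice centres and dyadic radii at least $\log n$, the near part is at most $C\varepsilon L+(\log n)^C$. The far part is at most $C_\varepsilon L\,d_{\rm BL}(\mu_n,\mu_V)$, where $d_{\rm BL}$ is the bounded Lipschitz distance.

Under $\mathbb P$, this distance exceeds any fixed positive number with probability at most $e^{-c\beta_n}$ (Chafaï, Gozlan and Zitt, 2014; Chafaï, Hardy and Maïda, 2018). When $d=2$, a tilt multiplies this bound by at most $e^{Cn^{3/2}}$. Choosing $\varepsilon$ small proves the claim. Since $|\mathbf F(w)|\le Cn$ always, the exceptional event does not affect the moment bounds.

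*Step 3: maximum principle.* Outside $\bigcup_i\bar B(x_i,1)$, the components of $\mathbf F$ are harmonic and $\operatorname{div}\mathbf F=\Delta V\ge d$. Thus

$$\Delta|\mathbf F|^2=2|\nabla\mathbf F|^2\ge\tfrac2d(\operatorname{div}\mathbf F)^2\ge2d,$$

and $|\mathbf F(x)|^2-|x-w|^2$ is subharmonic there. By Step 2, it is nonpositive on $\partial B(w,\kappa L/2)$. The maximum principle shows that either $\mathbf F(w)=0$, or some particle satisfies both $b_i\ge|\mathbf F(w)|$ and $b_i\ge|x_i-w|-1$. Therefore

$$|\mathbf F(w)|^p\le\sum_ib_i^p\,\mathbf 1\{b_i\ge|x_i-w|-1\}.$$

Summing (A.5) over a lattice of unit balls bounds the expectation of the right-hand side. ∎

### A.3 Proof of Lemma 5.3

Put $F=f\mathbf 1_\Omega$, $\sigma=\ell^{-1/16}$, $s=\ell^{3/4}$ and $\eta_a=a^{-2}\eta(\cdot/a)$. Decompose

$$F=(F-F*\eta_\sigma)+(F-F*\eta_s)*\eta_\sigma+F*\eta_s*\eta_\sigma.$$

We bound the three statistics in $L^2$ of the pair $(w,X)$.

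The first function is $O(1)$ within distance $\sigma$ of $\partial\Omega$, and $O(\sigma/\ell)$ elsewhere. Cover $\partial\Omega$ by $O(\ell)$ unit discs. As $w$ moves in a unit disc, a given point lies in the translated boundary layer for a fraction $O(\sigma)$ of the translations. By Cauchy–Schwarz and Lemma 5.1, each disc contributes $O(\sigma^{1/2})$. The total is $O(\ell\sigma^{1/2})=O(\ell^{1-1/32})$.

The third function is a sum of $O(\ell^2/s^2)$ functions that are $s$-smooth. By (5.7), it contributes $O(\ell^{1/2}\log\ell)$.

For the second, use $\Delta\Psi=2\pi\xi$ and integrate by parts. As a function of $w$, the statistic is, up to a reflection and a constant, the convolution of $\nabla(F-F*\eta_s)$ with $\nabla(\eta_\sigma*\Psi)$. The latter field may be restricted to a disc of radius $O(r)$. It is $O(1/\sigma)$ in $L^2$ at each point, by Lemmas 5.1 and 5.2.

Since $\partial\Omega$ has curvature of order $1/\ell$, stationary phase gives $|\hat F(\mathbf k)|\le C\ell^{1/2}|\mathbf k|^{-3/2}$. Hence

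$$|\mathbf k|\,|\hat F(\mathbf k)|\,|1-\hat\eta(s\mathbf k)|\le C(\ell s)^{1/2}.$$

By Plancherel's theorem, the contribution is $O((\ell s)^{1/2}/\sigma)=O(\ell^{15/16})$. ∎

### A.4 Proof of Lemma 6.2

Draw $w$ uniformly in $LD$, independently of $X$. By Markov's inequality, it suffices to make the probability that $w$ is not good arbitrarily small.

Fix $A\geq1$. By (5.1), $\mathbb E|\xi(B(w,\rho\pm A))|\le C\rho^{d-1}$. So, for large $n$, with probability at least $1-C/A$,

$$\mathbf 1_{B(w,\rho-A)}X\le X_w\le\mathbf 1_{B(w,\rho+A)}X.$$

We work on this event. Let $B=B(w,\rho)$, and let $\Sigma$ be the shell $\{||x-w|-\rho|\le A+4\}$. We bound the deficits in the two inequalities defining a good point by nonnegative variables of means at most $C_A$ and $C_Aq$. Choosing first $A$ and then $M$ will conclude.

**Potential.** Put $b=\rho-A-2$. Let $\sigma$ be the uniform probability measure on $\partial B(w,b)$, convolved with $\eta*\eta$. Since $g*X'$ is harmonic in $B(w,\rho-A)$,

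$$\Psi'(w)=\sigma(\Psi)+X_w(g*\sigma)+\sigma(V(\cdot-w)).$$

The function $g*\sigma$ equals $b^{2-d}$ on $B(w,b-2)$, and is at least $b^{2-d}-C_A\rho^{1-d}$ on $\Sigma$. Also $qb^{2-d}+\frac{d-2}2b^2\ge\frac d2\rho^2$. Therefore

$$\Psi'(w)\ge\tfrac d2\rho^2-|\sigma(\Psi)|-C_A\rho^{1-d}X(\Sigma).$$

Both error terms have mean at most $C_A$, by (6.2) and Lemma 5.1.

**Energy.** Replacing $g$ by $\tilde g\le g$ in the removed interactions gives

$$H(X)-H(X')\ge qc_n-X_w(\eta*\eta*\Psi)-\tfrac12I(\eta*X_w)-Cq.$$

The positive part of $X_w(\eta*\eta*\Psi)$ has mean $O(q)$, by (6.2) and Lemma 5.1. Put $\nu=X_w-m_B$, which has total mass zero. Since $\tilde g*m_B=g*m_B+O(1)$,

$$\tfrac12I(\eta*X_w)\le\Gamma(\rho)+\nu(g*m_B-\rho^2)+\tfrac12I(\eta*\nu)+Cq.$$

The linear term is at most $\xi(f)$, where $f=(g*m_B-\rho^2)_+$. Let $\sigma_\rho$ be the uniform probability measure on $\partial B$. Newton's theorem gives $f=g*(m_B-q\sigma_\rho)$. Thus $\xi(f)=q\sigma_\rho(\Psi)-m_B(\Psi)$, whose absolute value has mean $O(q)$ by (6.2).

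For the quadratic term, let $\vartheta(x)=\min(1,(\rho-|x-w|)_+)$. Since $\eta*\xi$ is a multiple of $\operatorname{div}\mathbf F$, we can write

$$\eta*\nu=c_d\operatorname{div}(\vartheta\mathbf F)+\varrho,$$

where $c_d$ is a constant, $\varrho$ is supported in $\Sigma$, and $|\varrho(x)|\le C(1+X(B(x,1))+|\mathbf F(x)|)$. As $\sup(g*\mathbf 1_\Sigma)\le C_A\rho$,

$$I(\eta*\nu)\le C\int_B|\mathbf F|^2+C_A\,\rho\int_\Sigma\varrho^2.$$

By Lemmas 5.1 and 5.2, the right-hand side has mean at most $C_Aq$. ∎
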